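\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Rg}{Rg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

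\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability under exact controllability and observability]{BIBO Stability of Exactly Controllable and Observable Systems with Finitely Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bounded-input bounded-output (BIBO) stability of system nodes that have a Hilbert input space and finitely many outputs, and that are exactly $L^2$-controllable and exactly $L^2$-observable in a time $t_0$. If the impulse response is a measure without singular continuous part on one initial interval longer than $2t_0$, then BIBO stability is equivalent to exponential stability, as in finite dimensions. The stable systems of this kind turn out to be neutral delay systems, and for scalar outputs we classify their semigroups up to similarity. With no condition on the singular part, we show that BIBO stability on an infinite-dimensional state space forces an atom of the impulse response at a positive time, a positive minimal observation time, and a one-dimensional Weyl law. In particular, if the generator acts on $L^2((0,1);\bbC^d)$ and its domain lies in $H^2$, as for Schr\"odinger and Euler--Bernoulli equations, then no node in this class is BIBO stable, however its control and observation operators are chosen.
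\end{abstract}

\maketitle

\section{Introduction}

For a controllable and observable finite-dimensional system
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
three properties coincide \cite{Kailath}: bounded inputs give bounded outputs, $e^{tA}$ decays exponentially, and the transfer function is a stable rational function. The first of these, bounded-input bounded-output (BIBO) stability, is required by techniques such as funnel control \cite{BPS}. The second is the property that energy methods deliver, and the third says what the stable systems look like.

For system nodes, Schwenninger, Wierzba and Zwart \cite{SWZ} characterised BIBO stability by measures when the input and output spaces are finite-dimensional, and showed that it does not follow from exponential stability. Sufficient conditions for one-dimensional hyperbolic systems were given in \cite{SW}. Our starting point is the work of Arora and Wierzba \cite[Section~3]{AW}. They proved that $L^\infty$-BIBO stability implies exponential stability under finite-time $L^\infty$-null-controllability and final observability, and that the approximate notions are too weak for this.

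Two questions remain. Do controllability and observability also help in passing from exponential stability to BIBO stability? And which infinite-dimensional systems can be controllable, observable and BIBO stable at the same time? The known equivalences between internal and external stability do not answer them. They concern boundedness of the transfer function \cite{WR}, or bounded control and observation operators \cite{JN}, or they assume that the impulse response is a quotient of compactly supported distributions \cite{Y85,Y91}.

We address both questions for exact controllability and observability. These properties are typical of boundary-controlled waves and beams in one space dimension; see \cite{TW,EJZ}.

\subsection{Contributions}

We call a system node \emph{exactly minimal} in time $t_0$ if its input space is a Hilbert space, its output space is $\bbC^p$, and it is exactly $L^2$-controllable and exactly $L^2$-observable in time $t_0$. No Riesz basis, passivity or differential structure is assumed. For such nodes we prove the following.

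\begin{enumerate}[\upshape(1)]
\item {\bf BIBO and exponential stability} (Section~\ref{sec:exp}).
Suppose that, on one initial interval longer than $2t_0$, the impulse response is a finite measure without singular continuous part. Then BIBO stability and exponential stability are equivalent (Theorem~\ref{thm:exp}). The hypothesis is automatic in finite dimensions.

\item {\bf Neutral delay equations} (Section~\ref{sec:neutral}).
If the node is BIBO stable and its impulse response has no singular continuous part, then it is a stable neutral delay system (Theorem~\ref{thm:neutral}). For $p=1$, the semigroups that occur are, up to similarity, exactly the restrictions of the solution semigroups of stable neutral equations to invariant subspaces of finite codimension. Together with (1), this extends the threefold equivalence above (Corollary~\ref{cor:three}).

\item {\bf Atoms and a Weyl law} (Section~\ref{sec:weyl}).
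If the node is BIBO stable and $\dim X=\infty$, then, with no further hypothesis,
\begin{enumerate}[(a)]
\item the impulse response has an atom at a positive time;
\item exact observability fails for short times;
\item the approximation numbers of $A^{-1}$ have exact order $1/n$, and if $A$ generates a group, its eigenvalues have a positive uniform density
\end{enumerate}
(Theorem~\ref{thm:weyl}). Part (c) is a condition on $A$ alone. It excludes generators of order greater than one on an interval (Corollary~\ref{cor:order}).

\item {\bf Limitations} (Section~\ref{sec:examples}).
Statements (1) and (2) fail if a singular continuous part is allowed. Statement (1) fails under approximate observability, and (1) and (3) fail for infinite-dimensional output spaces.
\end{enumerate}

Several ingredients are classical. The link between exact minimality, Hankel operators with closed range and model spaces goes back to Helton and Fuhrmann \cite{Helton,Fuhrmann}. Section~\ref{sec:exp} carries out the realisation formula of Ho and Kalman \cite{HK} inside a Wiener algebra of operators. Section~\ref{sec:weyl} adapts the use of weak limits of characters by Helson \cite{Helson} and by Host and Parreau \cite{HostParreau}, and it uses Landau's trace argument \cite{Landau}. The examples rest on the Wiener--Pitt phenomenon \cite{WP}.

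\subsection{Notation}

Put $\bbR_+=[0,\infty)$ and $\bbC_\alpha=\{s:\re s>\alpha\}$. A hat denotes the Laplace transform, and $F^\#(s)=\overline{F(-\bar s)}$. Inner functions are inner on $\bbC_0$, and unimodular constants count as finite Blaschke products. Zeros and eigenvalues are repeated according to algebraic multiplicity. We write $n_A(a,b)$ for the number of eigenvalues $\lambda$ of $A$ with $a<\im\lambda\le b$.

Functions on an interval are extended by zero to $\bbR$. Accordingly, operators between $L^2$-spaces on intervals are regarded as operators between $L^2$-spaces on $\bbR$. An indicator function $\one_I$ also stands for the associated multiplication operator, and $\one_+=\one_{\bbR_+}$. We set
\[
 S(\gamma)f=f(\cdot-\gamma),\qquad e_\omega(t)=e^{-i\omega t},\qquad M_\omega f=e_\omega f .
\]

A measure $g$ is \emph{finite} if its variation $\abs g$ is finite. The class $\calA$ consists of the scalar, vector or operator-valued measures on $\bbR$ of the form $f\dx t+\sum_jg_j\delta_{t_j}$, with $f$ Bochner integrable and $\sum_j\norm{g_j}<\infty$. For the value spaces used below, these are the finite measures without singular continuous part. Such a measure is \emph{discrete} if $f=0$. The class of transforms is denoted by $\widehat\calA$. The scalar members of $\calA$ on $\bbR_+$ form the convolution algebra used by Callier and Desoer \cite{CD}.

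\subsection{System nodes and impulse responses}

We use system nodes $\Sigma=\Sigma(A,B,C,\mathbf G)$ on $(U,X,Y)$ as in \cite{AW,Staffans}. Thus $A$ generates a $C_0$-semigroup $\bbT$ on $X$ with growth bound $\omega_0(\bbT)$, we have $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and $\mathbf G$ is the transfer function. \emph{Unless stated otherwise, $U$ is a Hilbert space and $Y=\bbC^p$.} It is convenient to reverse time in the input map, so we put
\[
 \Phi_tu=\int_0^t\bbT_{-1}(r)Bu(r)\dx r,\qquad \Psi_tx=\one_{(0,t)}\,C\bbT(\cdot)x\quad(x\in X_1).
\]

\begin{definition}
The node is \emph{exactly minimal} in time $t_0>0$ if $\Phi_{t_0}$ maps $L^2((0,t_0);U)$ boundedly onto $X$, and $\Psi_{t_0}$ extends to an operator $X\to L^2((0,t_0);Y)$ that is bounded and bounded below.
\end{definition}

If such a node is exponentially stable, then $\Phi_t$ and $\Psi_t$ converge in norm to operators $\Phi$ and $\Psi$ as $t\to\infty$. We call the closed space $\Psi X\subseteq L^2(\bbR_+;Y)$ the space of \emph{free outputs}. The operator $\Psi$ is a similarity between $\bbT$ and the left shift $\one_+S(-t)$ on this space.

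For $u\in\mathrm C_c^\infty(\bbR;U)$, let $h(u)\in Y$ be the output at time $0$ of the classical solution that starts from rest in the distant past and has input $u(-\,\cdot)$. The distribution $h$ is the \emph{impulse response}. It is supported in $\bbR_+$, and its Laplace transform is $\mathbf G$; see \cite[Lemma~2.5]{SWZ}. Time invariance gives
\begin{equation}\label{eq:markov}
 C\bbT(t)\Phi_{t_0}u=h(u(\cdot-t))\qquad\bigl(t\ge0,\ u\in\mathrm C_c^\infty((0,t_0);U)\bigr).
\end{equation}

Let $I$ be an open interval. By the Riesz--Singer theorem \cite{Dinculeanu}, applied to each coordinate of $Y$, an estimate $\norm{h(u)}\le c\norm u_\infty$ holds for all $u$ supported in $I$ if and only if $h$ is a finite $\calL(U,Y)$-valued measure on $I$. Since $\calL(U,Y)$ is reflexive, we then have $h=w\abs h$ on $I$, with $w$ strongly measurable and $\norm{w(r)}=1$.

For $I=\bbR$ this estimate is $\mathrm C^\infty$-BIBO stability. It is equivalent to $L^\infty$-BIBO stability by \cite[Theorem~2.8]{AW}, so we simply speak of \emph{BIBO stability}. For $I=(-\infty,t_*)$ it is the BIBO estimate on the finite horizon $t_*$.

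For $r>0$ let $(J_ru)(t)=\one_{(0,r)}(t)u(r-t)$. The \emph{Hankel operator} of a finite measure $g=w\abs g$ on $\bbR_+$ is
\[
 H_gu=\int_{(0,\infty)}w(r)J_ru\dx\abs g(r).
\]
Its norm on $L^1$, $L^2$ and $L^\infty$ is at most $\abs g((0,\infty))$. Its norm on $L^2$ is also at most $\sup_\omega\norm{\hat g(i\omega)}$. Moreover,
\begin{equation}\label{eq:hankel}
 H_g^*=H_{g^*},\qquad H_{e_\omega g}=M_\omega H_gM_\omega,\qquad \norm{\one_{(t,\infty)}H_g}\le\abs g((t,\infty)),
\end{equation}
and $\Rg H_g$ is invariant under the left shift. Finite sums of functions $e^{-jt}D_j$, with $j\ge1$ and $D_j\in\calL(U,Y)$, are dense in $L^1(\bbR_+;\calL(U,Y))$, and their Hankel operators have finite rank. In particular, $H_g$ is compact if $g$ is absolutely continuous.

\section{From exponential stability to BIBO stability}\label{sec:exp}

In finite dimensions, exponential stability implies BIBO stability without any minimality assumption. In infinite dimensions it does not, even if the impulse response is locally integrable (Example~\ref{ex:approx}). Exact minimality restores the implication, and only one finite horizon has to be examined.

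\begin{theorem}\label{thm:exp}
Let $\Sigma$ be exactly minimal in time $t_0$.
\begin{enumerate}[\upshape(a)]
\item If $\Sigma$ is BIBO stable, then $\bbT$ is exponentially stable and $\Rg H_h=\Psi X$.
\item Suppose that, for some $t_*>2t_0$, the impulse response is a finite measure without singular continuous part on $(-\infty,t_*)$. Then $e^{-\beta\,\cdot}h\in\calA$ for every $\beta>\omega_0(\bbT)$. Consequently, $\Sigma$ is BIBO stable if and only if $\bbT$ is exponentially stable.
\end{enumerate}
\end{theorem}

Exponential stability in (a) also follows from \cite[Proposition~3.9]{AW}; the new statement is (b). Its proof takes place in the following algebra of operators on $L^2(\bbR;Y)$.

Let $\calB$ consist of the bounded operators $W$ for which $W$ and $W^*$ are also bounded in the $L^1$-norm on $L^1\cap L^2$. With the largest of these three operator norms, $\calB$ is a Banach algebra. By duality,
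\begin{equation}\label{eq:sup}
 \norm{Wf}_\infty\le\norm W_\calB\norm f_\infty\qquad(f\in L^2\cap L^\infty).
\end{equation}
Let $\calK$ be the closure in $\calB$ of the finite-rank members of $\calB$. This is an ideal whose members are compact on $L^2$ and on $L^1$. Let $\calD\subseteq\calB$ be the Banach algebra of difference operators
\[
 D=\sum_{\gamma\in\bbR}a_\gamma S(\gamma),\qquad a_\gamma\in L^\infty(\bbR;\calL(Y)),\qquad \norm D_\calD=\sum_\gamma\norm{a_\gamma}_\infty<\infty .
\]
The coefficients are determined by $D$, because
\begin{equation}\label{eq:mod}
 M_\omega DM_{-\omega}=\sum_\gamma e^{-i\omega\gamma}a_\gamma S(\gamma).
\end{equation}
By Dirichlet's approximation theorem, there are $\omega_n\to\infty$ with $e^{-i\omega_n\gamma}\to1$ whenever $a_\gamma\ne0$. For $R\in\calK$, the Riemann--Lebesgue lemma then gives
\begin{equation}\label{eq:limit}
 M_{\omega_n}(D+R)M_{-\omega_n}\to D\quad\text{strongly, and likewise for the adjoints.}
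\end{equation}
So the sum $\calW\coloneqq\calD+\calK$ is direct. It is a Banach algebra with the norm $\norm D_\calD+\norm R_\calB$.

The assertion about $\calD$ in part (a) of the next lemma is a known form of Wiener's lemma \cite{Kurbatov,BK}. We include the short proof.

\begin{lemma}\label{lem:wiener}
\begin{enumerate}[\upshape(a)]
\item If $W\in\calW$ is invertible on $L^2$, then $W^{-1}\in\calW$. The same holds for $\calD$.
\item If $g,g'\in\calA$ are $\calL(U,Y)$-valued measures on $\bbR_+$ and $I$ is an interval, then $H_g\one_IH_{g'}^*\in\calW$. This operator lies in $\calD$ if $g$ and $g'$ are discrete.
\item Let $(f_n)$ in $L^1\cap L^2$ \emph{concentrate} at a point $t$, meaning that it is bounded in $L^1$ and tends to zero in $L^1$ outside each neighbourhood of $t$. If $W\in\calW$, then a subsequence of $(Wf_n)$ converges, against bounded continuous functions, to a measure in $\calA$. The limit is discrete if $W\in\calD$.
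\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $W=D+R$. By \eqref{eq:limit}, both $D$ and $D^*$ are bounded below, so $D$ is invertible. Let $\Gamma$ be the discrete group generated by the $\gamma$ with $a_\gamma\neq0$. For $\xi$ in its compact dual, put $D(\xi)=\sum\xi(\gamma)a_\gamma S(\gamma)$. The characters $e_\omega|_\Gamma$ are dense, and $\norm{D(e_\omega)^{-1}}=\norm{D^{-1}}$ by \eqref{eq:mod}. Hence every $D(\xi)$ is invertible.

The Bochner--Phillips theorem \cite{BP} says that a pointwise invertible, absolutely convergent Fourier series with coefficients in a Banach algebra has an inverse of the same kind. Thus $D(\xi)^{-1}=\sum\xi(\gamma)E_\gamma$ with $\sum\norm{E_\gamma}<\infty$. From $M_\omega D(\xi)M_{-\omega}=D(e_\omega\xi)$ we get $M_\omega E_\gamma M_{-\omega}=e^{-i\omega\gamma}E_\gamma$. So $E_\gamma S(-\gamma)$ commutes with all $M_\omega$ and is a multiplication operator. This proves $D^{-1}\in\calD$.

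Now $D^{-1}W=\id-R'$ with $R'\in\calK$. Approximating $R'$ by a finite-rank operator, we can write $\id-R'=(\id-R_0)(\id-F)$, where $\norm{R_0}_\calB<1$ and $F\in\calB$ has finite rank. The operator $\id-F$ is invertible on $L^2$, and its inverse is a polynomial in $F$. Hence $(\id-R')^{-1}\in\calB$. It follows that $(\id-R')^{-1}=\id+R'(\id-R')^{-1}\in\calW$.

(b) A direct computation gives
\begin{equation}\label{eq:JJ}
 J_r\one_IJ_{r'}=\one_{I'}S(r-r')
\end{equation}
for a bounded interval $I'$. So the discrete parts of $g$ and $g'$ contribute an element of $\calD$. Every term that involves an absolutely continuous part lies in $\calK$, by approximation of the density with exponential sums.

(c) Pass to a subsequence along which $Rf_n$ converges in $L^1$ and $\int a_\gamma S(\gamma)f_n$ converges, say to $c_\gamma$, for each $\gamma$. Then $a_\gamma S(\gamma)f_n\to c_\gamma\delta_{t+\gamma}$ against bounded continuous functions. Since $\sum\norm{a_\gamma}_\infty<\infty$, we may sum over $\gamma$.
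\end{proof}

By (a), the spectrum and the spectral radius of an element of $\calW$ can be computed on $L^2$. In particular, let $K\in\calW$ be self-adjoint with closed range. Its non-zero spectrum is separated from $0$, so the holomorphic functional calculus shows that the Moore--Penrose inverse $K^\dagger$ and the range projection $KK^\dagger$ lie in $\calW$. They lie in $\calD$ if $K$ does.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Put $I=(0,t_0)$.

(a) By \eqref{eq:markov}, $\Psi_{t_0}\bbT(t)\Phi_{t_0}=\one_IS(-t)H_h\one_I$. Exact minimality and \eqref{eq:hankel} give $\norm{\bbT(t)}\le c\abs h((t,\infty))\to0$. So $\bbT$ is exponentially stable. Applying \eqref{eq:markov} with larger values of $t_0$ yields $H_h=\Psi\Phi$, and $\Phi$ is onto.

(b) \emph{Step 1: the semigroup is represented in $\calW$.}
Fix $\varepsilon\in(0,t_0)$ with $2t_0+\varepsilon<t_*$. Let $g\in\calA$ be the restriction of $h$ to $(-\infty,t_*)$, and set $H_k=\Psi_{t_0}\bbT(k\varepsilon)\Phi_{t_0}$ for $k\ge0$. By \eqref{eq:markov},
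\[
 H_k=\one_IS(-k\varepsilon)H_g\one_I\qquad\text{for }k=0,1 .
\]
The operator $K=H_0H_0^*\in\calW$ has the closed range $V_0=\Psi_{t_0}X$. Hence
\[
 Z\coloneqq H_1H_0^*K^\dagger\in\calW .
\]
Let $x\in X$ and $u=H_0^*K^\dagger\Psi_{t_0}x$. Then $H_0u=\Psi_{t_0}x$, so $\Phi_{t_0}u=x$ and
\[
 Z\Psi_{t_0}x=H_1u=\Psi_{t_0}\bbT(\varepsilon)x .
\]
Thus $Z$ is similar to $\bbT(\varepsilon)$ on $V_0$, and it vanishes on $V_0^\perp$. It follows that $H_k=Z^kH_0$ for all $k$, and that
\begin{equation}\label{eq:radius}
 \lim_{k\to\infty}\norm{Z^k}_\calW^{1/k}=e^{\varepsilon\omega_0(\bbT)} .
\end{equation}

\emph{Step 2: total variation.}
For $u\in\mathrm C_c^\infty(I;U)$, the function $(H_ku)(t)=h(u(\cdot-k\varepsilon-t))$ is continuous on $[0,t_0)$. Using \eqref{eq:sup} and letting $t\downarrow0$, we obtain
\[
 \norm{h(u(\cdot-k\varepsilon))}\le\norm{Z^k}_\calW\,\abs g(\bbR_+)\,\norm u_\infty .
\]
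So $h$ is a measure on $k\varepsilon+I$, of total variation at most $c\norm{Z^k}_\calW$. These intervals, together with $(-\infty,t_*)$, cover $\bbR$. By \eqref{eq:radius}, $e^{-\beta\,\cdot}h$ is a finite measure for every $\beta>\omega_0(\bbT)$.

\emph{Step 3: no singular continuous part appears.}
Fix $v\in U$ and a unit vector $y\in Y$, and let $g'=\langle\cdot,v\rangle y\,\delta_{t_0}$. Then $W=Z^kH_0H_{g'}^*\in\calW$. Choose probability densities $\eta_n\in\mathrm C_c^\infty(I)$ that concentrate at $0$. The functions $f_n=(J_{t_0}\eta_n)y$ concentrate at $t_0$, and $Wf_n=H_k(\eta_nv)$. On $I$, this sequence converges distributionally to the translate of $hv$ by $-k\varepsilon$. By Lemma~\ref{lem:wiener}(c), $hv$ has no singular continuous part on $k\varepsilon+I$. Since $k$ and $v$ are arbitrary, $h$ has none.
\end{proof}

\section{BIBO stable systems as neutral delay equations}\label{sec:neutral}

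The free outputs of a finite-dimensional system solve an ordinary differential equation. In the present setting its place is taken by the following equation.

\begin{definition}
A \emph{stable neutral equation} of length $\tau\ge0$ is a scalar equation
\begin{equation}\label{eq:neutral}
 q\Bigl(\frac{\mathrm d}{\mathrm dt}\Bigr)\Bigl(y(t)-\int_{(0,\tau]}y(t-r)\dx m(r)\Bigr)=0\qquad(t>\tau).
\end{equation}
Here $q\ne0$ is a polynomial, possibly constant, whose roots lie in the open left half-plane. The measure $m\in\calA$ is carried by $(0,\tau]$, and $\Delta\coloneqq1-\hat m$ is bounded away from zero on $\bbC_0$. The \emph{solution space} $\calN$ consists of the distributional solutions in $L^2_{\mathrm{loc}}(\bbR_+)$.
\end{definition}

By \cite[Section~4.18]{HP}, the condition on $\Delta$ means that $1/\Delta$ is the transform of a measure in $\calA$ on $\bbR_+$. In particular, $\calN\subseteq L^2(\bbR_+)$.

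\begin{theorem}\label{thm:neutral}
Let $\Sigma$ be exactly minimal and BIBO stable, and assume that $h$ has no singular continuous part. Then there is a stable neutral equation with the following properties.
\begin{enumerate}[\upshape(a)]
\item Each component of each free output solves it. Moreover,
\begin{equation}\label{eq:fraction}
 \mathbf G(s)=\frac{\hat g(s)+e^{-\tau s}\mathbf R(s)}{1-\hat m(s)},
\end{equation}
where $g\in\calA$ is supported in $[0,\tau]$ and $\mathbf R$ is a strictly proper rational function with poles in the open left half-plane.
\item The eigenvalues of $A$ are the zeros of $q\Delta$, with at most finitely many removed. If $\bbT$ extends to a group, then
\[
 \sup_{a<b}\Bigl|n_A(a,b)-\frac{\tau}{2\pi}(b-a)\Bigr|<\infty .
\]
\item If $p=1$, then $\Psi X$ has finite codimension in $\calN$.
\end{enumerate}
Conversely, let $V$ be a closed left-shift-invariant subspace of finite codimension in the solution space of a stable neutral equation. Then $V$ is the space of free outputs of an exactly minimal node with $U=Y=\bbC$ and $h\in\calA$.
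\end{theorem}

Every function of the form \eqref{eq:fraction} is the transform of a measure in $\calA$ on $\bbR_+$. Theorems~\ref{thm:exp} and~\ref{thm:neutral} therefore give the following extension of the finite-dimensional theorem.

\begin{corollary}\label{cor:three}
For a node that is exactly minimal in time $t_0$, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $\Sigma$ is BIBO stable and $h$ has no singular continuous part.
\item $\bbT$ is exponentially stable, and $h$ is a finite measure without singular continuous part on $(-\infty,t_*)$ for some $t_*>2t_0$.
\item On some right half-plane, $\mathbf G$ has the form \eqref{eq:fraction} for a stable neutral equation.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:neutral} uses three lemmas. The first collects standard facts about model spaces.

A \emph{decaying model space} is a closed left-shift-invariant space $V\subseteq L^2(\bbR_+;Y)$ whose orthogonal projection $P$ satisfies
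\begin{equation}\label{eq:decay}
 \norm{\one_{(t,\infty)}P}\le c_0e^{-2\alpha t}\qquad(t\ge0)
\end{equation}
for some $c_0,\alpha>0$. The evaluations $V\ni f\mapsto\hat f(s)$ are then uniformly bounded for $s\in\bbC_{-\alpha}$. For an orthonormal basis $(f_n)$ of $V$, put
\[
 \kappa(s,z)=\sum_n\hat f_n(s)\hat f_n(z)^*\quad(s,z\in\bbC_{-\alpha}),\qquad \rho(\omega)=\tr\kappa(i\omega,i\omega).
\]
Both functions are bounded. Let $\Lambda$ denote the eigenvalues of the generator of the left shift on $V$. For $s\in\bbC_0$, define the isometry $\Xi_s\colon Y\to L^2(\bbR_+;Y)$ by $\Xi_sy=\sqrt{2\re s}\,e^{-\bar s\,\cdot}y$.

\begin{lemma}\label{lem:model}
Let $V$ be a decaying model space. There is a $p\times p$ inner function $\theta$, bounded and analytic on $\bbC_{-\alpha}$, such that
\begin{equation}\label{eq:model}
 Q\coloneqq\one_+-P=\theta\one_+\theta^*,\qquad \kappa(s,z)=\frac{\id-\theta(s)\theta(z)^*}{s+\bar z},\qquad \Xi_s^*Q\,\Xi_s=\theta(s)\theta(s)^* .
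\end{equation}
Here $\theta$ acts on $L^2(\bbR;Y)$ as a Fourier multiplier. The zeros of $\vartheta\coloneqq\det\theta$ in $\bbC_0$ are the points $-\bar\lambda$ with $\lambda\in\Lambda$, and for some $\tau_0\ge0$,
\begin{equation}\label{eq:phase}
 \rho(\omega)=-\frac{\mathrm d}{\mathrm d\omega}\arg\vartheta(i\omega)=\tau_0+\sum_{\lambda\in\Lambda}\frac{2\abs{\re\lambda}}{\abs{i\omega-\lambda}^2}.
\end{equation}
If the left shift on $V$ extends to a group, then $\vartheta$ is bounded away from zero on some right half-plane. In that case $\tau_0=0$ and $\Lambda$ lies in a vertical strip.
\end{lemma}

\begin{proof}
The Beurling--Lax theorem \cite{Fuhrmann} gives \eqref{eq:model} on $\bbC_0$, with an inner function of size $p\times p'$ for some $p'\le p$. Since $\kappa$ is bounded, $\theta(z)\theta(z)^*\ge\frac12$ on some line $\re z=x_0>0$. Hence $p'=p$. The formula
\[
 \theta(s)=\bigl(\id-(s+\bar z)\kappa(s,z)\bigr)(\theta(z)^*)^{-1}
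\]
continues $\theta$ to $\bbC_{-\alpha}$. Taking $z=x_0+i\im s$ shows that the continuation is bounded.

The root vectors at $\lambda$ are the functions in $V$ that are a polynomial times $e^{\lambda t}$. They correspond to the functionals on finite jets at $-\bar\lambda$ that annihilate the multiples of $\theta$. By the local Smith form, the dimension of this space is the order of $\vartheta$ at $-\bar\lambda$.

Next, $\kappa(i\omega,i\omega)=-\theta'(i\omega)\theta(i\omega)^{-1}$, so $\rho(\omega)=-\vartheta'(i\omega)/\vartheta(i\omega)$. Being analytic across $i\bbR$, the function $\vartheta$ is $e^{-\tau_0s}$ times a Blaschke product. This gives \eqref{eq:phase}.

Finally, suppose that $\norm{\one_+S(-1)f}\ge c\norm f$ on $V$. For a unit vector $y$, put $\eta=\norm{\theta(s)^*y}=\norm{Q\,\Xi_sy}$. Then
\[
 c(1-\eta)\le\norm{\one_+S(-1)P\,\Xi_sy}\le e^{-\re s}+\eta .
\]
So $\eta$ is bounded away from zero for large $\re s$.
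\end{proof}

The main step is to transfer membership in $\calA$ from the impulse response to $\theta$.

\begin{lemma}\label{lem:theta}
Let $g\in\calA$ be an $\calL(U,Y)$-valued measure on $\bbR_+$ such that $V=\Rg H_g$ is a decaying model space. Then $\theta\in\widehat\calA$. If $g$ is discrete, then $\theta$ is the transform of a discrete measure.
\end{lemma}

\begin{proof}
Since $P$ is the range projection of $K=H_gH_g^*\in\calW$, we have $Q\in\calW$. If $g$ is discrete, then $Q\in\calD$.

\emph{Step 1: isolating $\theta$.}
For $x>0$ let $b_x$ be convolution with $\delta_0-2xe^{-x\,\cdot}\one_+$. Its symbol is $(s-x)/(s+x)$. Thus $b_x$ is unitary, it commutes with $\theta$ and with translations, and $b_x,b_x^*\to-\id$ strongly as $x\to\infty$. Put
\[
 \nabla_xW=W-b_xWb_x^* .
\]
Then $\norm{\nabla_xW}\le2\norm W$, and $\norm{\nabla_xW}\to0$ if $W$ is compact. Moreover, $\nabla_x\one_+=\Xi_x\Xi_x^*$. With the isometry $\Theta_x=\theta\,\Xi_x$, we therefore have
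\begin{equation}\label{eq:nabla}
 \nabla_xQ=\Theta_x\Theta_x^* .
\end{equation}

\emph{Step 2: non-degeneracy.}
The finite sums
\[
 Q'=\sum_jN_j\one_{(t_j,\infty)}S(\gamma_j),\qquad N_j\in\calL(Y),
\]
form an algebra containing $\one_+$. By \eqref{eq:JJ}, $K$ is a norm limit of such sums plus a compact operator. Also, $P$ is a norm limit of polynomials in $K$ without constant term. So we can choose $Q'$ and a compact $R$ with $\norm{Q-Q'-R}<\frac18$. For large $x$ this gives $\norm{\nabla_xQ-\nabla_xQ'}\le\frac12$, where
\[
 \nabla_xQ'=\sum_jS(t_j)\,\Xi_xN_j\Xi_x^*\,S(\gamma_j-t_j).
\]
Define contractions $\Gamma_{j,x}=\Theta_x^*S(t_j)\Xi_x\in\calL(Y)$. For every unit vector $y$, identity \eqref{eq:nabla} implies
\[
 \tfrac12\le\abs{\langle(\nabla_xQ')\Theta_xy,\Theta_xy\rangle}\le\sum_j\norm{N_j}\,\norm{\Gamma_{j,x}^*y}.
\]
Let $x\to\infty$ along a sequence for which $\Gamma_{j,x}\to\Gamma_j$ for each $j$. The last inequality shows that $\sum_j\Gamma_j\Gamma_j^*$ is invertible.

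\emph{Step 3: passing to the limit.}
Fix $j$ and $y\in Y$, and let $f_x=\sqrt{x/2}\,S(t_j)\Xi_xy$. Thus $f_x(t)=xe^{-x(t-t_j)}y$ for $t>t_j$. By \eqref{eq:nabla}, the Fourier transform of $(\nabla_xQ)f_x$ is
\[
 \frac{x}{x+i\omega}\,\theta(i\omega)\Gamma_{j,x}y,
\]
which tends to $\theta(i\omega)\Gamma_jy$. On the other hand,
\[
 (\nabla_xQ)f_x=Qf_x-b_xQ(b_x^*f_x).
\]
Both $(f_x)$ and $(b_x^*f_x)$ concentrate at $t_j$, and the symbol of $b_x$ tends pointwise to $-1$. By Lemma~\ref{lem:wiener}(c), a subsequence of the same Fourier transforms converges pointwise to an element of $\widehat\calA$. Hence $\theta\Gamma_j\in\widehat\calA$ for each $j$, and
\[
 \theta=\Bigl(\sum_j\theta\Gamma_j\Gamma_j^*\Bigr)\Bigl(\sum_j\Gamma_j\Gamma_j^*\Bigr)^{-1}\in\widehat\calA .
\]
If $Q\in\calD$, all the limiting measures are discrete.
\end{proof}

For a scalar inner function $\vartheta$, write $V(\vartheta)=L^2(\bbR_+)\ominus\vartheta L^2(\bbR_+)$. With a stable neutral equation we associate
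\[
 \vartheta_\calN(s)=e^{-\tau s}\frac{(q\Delta)^\#(s)}{(q\Delta)(s)} .
\]
This is an inner function in $\widehat\calA$, since $e^{-\tau s}\Delta^\#$ is the transform of a measure in $\calA$ on $[0,\tau]$.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}[\upshape(a)]
\item For every stable neutral equation, $\calN=V(\vartheta_\calN)$.
\item Let $\vartheta\in\widehat\calA$ be a scalar inner function. There are a stable neutral equation and a finite Blaschke product $\phi$ such that $\vartheta\phi=\vartheta_\calN$ and $\arg\vartheta(i\omega)=-\tau\omega+O(1)$. If $\vartheta$ is the transform of a discrete measure, one can take $\phi$ constant, $q=1$ and $m$ discrete.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A function $f\in L^2(\bbR_+)$ lies in $V(\vartheta)$ if and only if $\bar\vartheta\hat f$ lies in the Hardy space $H^2_-$ of the left half-plane. Put $\vartheta_1=e^{-\tau s}q^\#/q$. The space $V(\vartheta_1)$ consists of the functions in $L^2(\bbR_+)$ that are annihilated by $q(\mathrm d/\mathrm dt)$ on $(\tau,\infty)$. Hence $y\in\calN$ if and only if $\bar\vartheta_1\Delta\hat y\in H^2_-$. On $i\bbR$ we have $\bar\vartheta_1\Delta=\bar\Delta\,\bar\vartheta_\calN$, and multiplication by $\bar\Delta$ is a bijection of $H^2_-$.

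(b) We use the classical factorisation in $\calA$; see \cite[Chapter~VII]{GF} and also \cite[Section~5.3]{Sasane}. Every invertible scalar element of $\widehat\calA$ can be written on $i\bbR$ as
\begin{equation}\label{eq:factor}
 e^{-\tau s}\Bigl(\frac{s-1}{s+1}\Bigr)^ne^{\hat\nu(s)},\qquad\tau\in\bbR,\quad n\in\bbZ,\quad\nu\in\calA .
\end{equation}
The pair $(\tau,n)$ is unique and additive under products, and it equals $(0,1)$ for a Blaschke factor. For discrete elements, $n=0$ and $\nu$ can be taken discrete.

The function $\vartheta$ has the inverse $\bar\vartheta\in\widehat\calA$. So \eqref{eq:factor} applies, and it gives the assertion on the argument. Moreover, $\vartheta$ has at least $n$ zeros. Indeed, it is continuous up to $i\bbR$, so if it has finitely many zeros it is an exponential times a finite Blaschke product, whose degree must be $n$.

We can therefore choose finite Blaschke products $\phi_1$ and $\phi_2=q^\#/q$ such that $\vartheta_0=\vartheta\phi_1/\phi_2$ is inner and has the pair $(\tau,0)$. If $n=0$, take $\phi_1=q=1$. Write $\vartheta_0=e^{-\tau s}e^{\hat\nu}$, and let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$. Since $\re\hat\nu=0$ on $i\bbR$, the function $\hat\nu$ differs from $\hat\nu_+-\overline{\hat\nu_+}$ by an imaginary constant.

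Put $\Delta=e^{-\hat\nu_+}$. Then $\Delta=1-\hat m$, where $m\in\calA$ is carried by $(0,\infty)$, and $\Delta$ is bounded away from zero on $\bbC_0$. For a unimodular constant $c$,
\[
 \vartheta_0\Delta=c\,e^{-\tau s}\bar\Delta\qquad\text{on }i\bbR .
\]
The left-hand side is the transform of a measure on $\bbR_+$. The right-hand side is, up to the factor $c$, the transform of the image of $\delta_0-\bar m$ under $r\mapsto\tau-r$. Hence $\tau\ge0$ and $m$ is carried by $(0,\tau]$. Finally, $\vartheta\phi_1=\vartheta_0\phi_2=c\,\vartheta_\calN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
By Theorem~\ref{thm:exp}(a), $V=\Psi X=\Rg H_h$ is a decaying model space. Lemma~\ref{lem:theta} gives $\vartheta=\det\theta\in\widehat\calA$. Take the equation provided by Lemma~\ref{lem:scalar}(b), so that $\vartheta\phi=\vartheta_\calN$. Then $V(\vartheta)$ has finite codimension in $\calN$, which proves (c).

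(a) Cramer's rule gives $\vartheta L^2(\bbR_+;Y)\subseteq\theta L^2(\bbR_+;Y)$. Hence $V\subseteq V(\vartheta)^p\subseteq\calN^p$. Apply this to $H_hu$ for all $u\in\mathrm C_c^\infty((0,\infty);U)$. It follows that $q(\mathrm d/\mathrm dt)$ annihilates the measure $(\delta_0-m)*h\in\calA$ on $(\tau,\infty)$. So this measure is a decaying exponential polynomial there. Letting $g$ be its restriction to $[0,\tau]$, we obtain \eqref{eq:fraction}.

(b) The first statement follows from Lemma~\ref{lem:model} and $\vartheta\phi=\vartheta_\calN$. Suppose that $\bbT$ extends to a group. Being the transform of a finite measure on $\bbR_+$, the function $\vartheta(s)$ tends uniformly to a constant as $\re s\to\infty$. By Lemma~\ref{lem:model}, this constant is not zero. Fix $x$ so large that $\vartheta$ stays close to it on $\re s\ge x$.

Apply the argument principle to the rectangle $[0,x]+i[a,b]$; we may assume that there are no zeros on its boundary. The left side contributes $\tau(b-a)+O(1)$, and the right side contributes $O(1)$. The horizontal sides contribute $O(1)$ by the usual application of Jensen's formula \cite[Section~9.4]{Titchmarsh}, because $\vartheta$ is bounded on $\bbC_{-\alpha}$ and bounded away from zero on $\re s=x$.

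For the converse, Beurling's theorem and Lemma~\ref{lem:scalar}(a) give $V=V(\vartheta)$, where $\vartheta=\vartheta_\calN/\phi$ for a finite Blaschke product $\phi$. So $\vartheta=\hat h$ for some $h\in\calA$ on $\bbR_+$, and $H_h$ is a partial isometry onto $V$. By \eqref{eq:hankel}, the left shift on $V$ is exponentially stable.

The restricted shift realisation of $\vartheta$ is an $L^2$-well-posed system, and hence is generated by a system node \cite[Sections~2.6 and~4.7]{Staffans}. Its state space is $V$, its input map is $\Phi=H_h$, and $\Psi$ is the inclusion. Since $\Phi_t\to\Phi$ and $\Psi_t\to\Psi$ in norm, the node is exactly minimal in every sufficiently large time.
\end{proof}

\section{Atoms of the impulse response and a Weyl law}\label{sec:weyl}

We now allow a singular continuous part. The exact description in Theorem~\ref{thm:neutral} can then fail (Example~\ref{ex:holes}). Nevertheless, at most frequencies the spectrum still resembles that of a delay equation. We call a bounded measurable function $F$ on $\bbR$ \emph{negligible} if
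\[
 \lim_{L\to\infty}\ \sup_{a\in\bbR}\ \frac1L\int_a^{a+L}\abs{F(\omega)}\dx\omega=0 .
\]

\begin{theorem}\label{thm:weyl}
Let $\Sigma$ be exactly minimal and BIBO stable, and let $\dim X=\infty$. Then $h$ has an atom in $(0,\infty)$. Moreover, there is a stable neutral equation of length $\tau>0$, with $q=1$ and $m$ discrete, such that the following hold.
\begin{enumerate}[\upshape(a)]
\item $\Sigma$ is not exactly $L^2$-observable in any time $t<\tau/p$.
\item The approximation numbers of $A^{-1}$ satisfy $c_1/n\le a_n(A^{-1})\le c_2/n$ for all $n\geq1$ and some $c_1,c_2>0$.
\item If $\bbT$ extends to a group, then $n_A(a,a+L)/L\to\tau/(2\pi)$ as $L\to\infty$, uniformly in $a\in\bbR$.
\item For every $f\in\mathrm C_c(\bbC)$, the function $\omega\mapsto\sum_{\Delta(\lambda)=0}f(\lambda-i\omega)$ is almost periodic. It differs by a negligible function from the corresponding sum over the eigenvalues of $A$.
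\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:order}
Let $A$ generate a $C_0$-semigroup on $L^2((0,1);\bbC^d)$, and suppose that $\dom A\subseteq H^\ell((0,1);\bbC^d)$ for some $\ell>1$. Then no exactly minimal node with generator $A$ is BIBO stable.
\end{corollary}

\begin{proof}
Otherwise $A^{-1}$ exists, and it maps boundedly into $H^\ell$ by the closed graph theorem. This gives $a_n(A^{-1})=O(n^{-\ell})$, contrary to Theorem~\ref{thm:weyl}(b).
\end{proof}

The proof of the theorem studies all weak limits of the modulated impulse responses $e_\omega h$. For a finite positive measure $\mu$ on $(0,\infty)$, let $\Omega$ be the weak closure of $\{e_\omega:\omega\in\bbR\}$ in $L^2(\mu)$. It is compact and metrisable in the weak topology, and its members have modulus at most one. It is closed under complex conjugation. It is also closed under products, because multiplication by a fixed bounded function is weakly continuous.

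\begin{lemma}\label{lem:rajchman}
Suppose that $\mu$ has no atoms and that, for some $c>0$, every non-zero $\chi\in\Omega$ satisfies $\int\abs\chi\dx\mu\ge c$. Then $e_\omega\to0$ weakly as $\abs\omega\to\infty$.
\end{lemma}

\begin{proof}
Let $\Omega_\infty$ be the set of weak cluster points of $e_\omega$ as $\omega\to+\infty$. It is closed, and $\Omega\cdot\Omega_\infty\subseteq\Omega_\infty$. By conjugation, it suffices to prove $\Omega_\infty=\{0\}$. Assume the contrary.

If $0\ne\chi\in\Omega_\infty$, then the powers $\abs\chi^{2n}$ are non-zero members of $\Omega_\infty$. They converge in norm to $\one_E$, where $E=\{\abs\chi=1\}$. Hence
\begin{equation}\label{eq:sets}
 \one_E\in\Omega_\infty\qquad\text{and}\qquad\mu(E)\ge c .
\end{equation}
The family of sets satisfying \eqref{eq:sets} is closed under decreasing countable intersections. As $\mu$ is finite, it has a member $E$ that is minimal up to null sets. Apply the preceding observation to $\psi\one_E$ for $\psi\in\Omega$. It shows that every $\psi\in\Omega$ either vanishes on $E$ or has modulus one on $E$.

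The function $F(\omega)=\mu(E)^{-1}\re\int_Ee_\omega\dx\mu$ is uniformly continuous, and $F(0)=1$. By Wiener's theorem on measures without atoms, $F$ is negligible. So $F<\frac12$ on arbitrarily long intervals in $\bbR_+$. We can therefore choose $\omega_n\geq0$ with $F(\omega_n)\ge\frac12$ and $F<\frac12$ on $(\omega_n,\omega_n+n)$. A weak cluster point $\psi$ of $(e_{\omega_n})$ satisfies
\[
 \re\int_E\psi\dx\mu\ge\frac{\mu(E)}2,\qquad \re\int_E\psi e_\omega\dx\mu\le\frac{\mu(E)}2\quad(\omega>0).
\]
The first inequality forces $\abs\psi=1$ on $E$. In the second, $e_\omega$ may be replaced by any member of $\Omega_\infty$. The choice $\bar\psi\one_E$ gives $\mu(E)\le\mu(E)/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\iota$ be the indicator function of the set of atoms of $\mu$. Then $\iota\in\Omega$. For every continuous $F\colon\Omega\to\bbC$, the function $\omega\mapsto F(e_\omega\iota)$ is almost periodic, and $\omega\mapsto F(e_\omega)-F(e_\omega\iota)$ is negligible.
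\end{lemma}

\begin{proof}
By Wiener's theorem, $\omega\mapsto\int e_\omega(1-\iota)f\dx\mu$ is negligible for each $f\in L^2(\mu)$. The map $\omega\mapsto e_\omega\iota$ is almost periodic in the norm of $L^2(\mu)$. So, for each $\varepsilon>0$, we have $\norm{e_\omega\iota-\iota}<\varepsilon$ on a set of positive lower density. Consequently, every weak neighbourhood of $\iota$ contains some $e_\omega$, and $\iota\in\Omega$. Almost periodicity of $F(e_\omega\iota)$ follows from the continuity of $F$.

The functions $F$ for which the difference is negligible form a closed unital $*$-subalgebra of $\mathrm C(\Omega)$. It contains the functions $\chi\mapsto\int\chi f\dx\mu$, which separate points. The Stone--Weierstrass theorem completes the proof.
\end{proof}

Now let $\Sigma$ be exactly minimal and BIBO stable. Let $\mu$ be the restriction of $\abs h$ to $(0,\infty)$, and write $h=w\mu$ there.

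\begin{lemma}\label{lem:hull}
For every $\chi\in\Omega$, the space $V_\chi=\Rg H_{\chi h}$ is a decaying model space, with constants in \eqref{eq:decay} independent of $\chi$. Its projection $P_\chi$ depends strongly continuously on $\chi$, and $P_{e_\omega\chi}=M_\omega P_\chi M_{-\omega}$. Moreover, there is $c>0$ such that $\int\abs\chi\dx\mu\ge c$ for all non-zero $\chi\in\Omega$.
\end{lemma}

\begin{proof}
If $f$ is a Bochner integrable function, then $\chi\mapsto\int\chi f\dx\mu$ is continuous from $\Omega$ into the norm topology. This follows by approximating $f$ with simple functions. Taking $f(r)=w(r)J_ru$ and $f(r)=w(r)^*J_ry$, we see that $H_{\chi h}$ and its adjoint are strongly continuous in $\chi$. Hence so is $K_\chi=H_{\chi h}H_{\chi h}^*$.

By Theorem~\ref{thm:exp}(a), $H_h$ has closed range. Thus $K_\chi^2\ge c^2K_\chi$ holds for $\chi=1$ and some $c>0$. By \eqref{eq:hankel} it holds for $\chi=e_\omega$, and by continuity it holds on $\Omega$. So the spectrum of every $K_\chi$ lies in $\{0\}\cup[c^2,\infty)$.

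It follows that $V_\chi$ is closed and that $P_\chi=\varphi(K_\chi)$, where $\varphi(x)=\min\{x/c^2,1\}$. Hence $P_\chi$ is strongly continuous. The covariance formula follows from \eqref{eq:hankel}, and \eqref{eq:decay} passes from $\chi=1$ to $\chi=e_\omega$ and then to $\Omega$. Finally, if $\chi\ne0$, then $\chi h$ is a non-zero measure on $(0,\infty)$. So $H_{\chi h}\ne0$, and $c\le\norm{H_{\chi h}}\le\int\abs\chi\dx\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
The objects that Lemma~\ref{lem:model} associates with $V_\chi$ carry the subscript $\chi$. We omit it for $V=V_1=\Psi X$.

\emph{Step 1: there is an atom.}
Suppose that $\mu$ has no atoms, and put $g=w\mu$. By Lemmas~\ref{lem:hull} and~\ref{lem:rajchman}, $\hat g(i\omega)=\int e_\omega w\dx\mu\to0$ in norm as $\abs\omega\to\infty$. Therefore $x(x+i\omega)^{-1}\hat g(i\omega)\to\hat g(i\omega)$ uniformly as $x\to\infty$. The approximating functions are transforms of absolutely continuous measures on $\bbR_+$. So $H_h=H_g$ is a norm limit of compact operators. Its range is closed, and hence finite-dimensional. This contradicts $\dim X=\infty$.

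\emph{Step 2: the equation.}
The measure $\iota h$ is discrete and non-zero. By Lemmas~\ref{lem:hull}, \ref{lem:theta} and~\ref{lem:scalar}(b), $\vartheta_\iota$ is a constant multiple of $e^{-\tau s}\Delta^\#/\Delta$, for a stable neutral equation with $q=1$ and $m$ discrete. If $\tau=0$, then $\vartheta_\iota$ is constant, so $\rho_\iota=0$ and $V_\iota=\{0\}$. Hence $\tau>0$. Moreover, $\Lambda_\iota$ is the zero set of $\Delta$, and \eqref{eq:phase} gives $\int_a^{a+L}\rho_\iota=\tau L+O(1)$.

\emph{Step 3: proof of (d).}
Let $\chi_n\to\chi$ in $\Omega$. By the last identity in \eqref{eq:model}, $\abs{\vartheta_{\chi_n}}\to\abs{\vartheta_\chi}$ pointwise on $\bbC_0$. By Montel's theorem, every subsequence of $(\vartheta_{\chi_n})$ has a further subsequence that converges locally uniformly to a unimodular multiple of $\vartheta_\chi$. All zeros lie in $\re z\ge2\alpha$. Hurwitz's theorem thus shows that $\chi\mapsto\sum_{\lambda\in\Lambda_\chi}f(\lambda)$ is continuous. Since $\Lambda_{e_\omega\chi}=\Lambda_\chi-i\omega$, Lemma~\ref{lem:average} gives (d).

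\emph{Step 4: proof of (c).}
For an orthonormal basis $(y_j)$ of $Y$,
\[
 \rho_\chi(0)=\lim_{n\to\infty}\sum_j\norm{P_\chi(\one_{(0,n)}y_j)}^2 .
\]
By \eqref{eq:decay}, the convergence is uniform in $\chi$. So $\chi\mapsto\rho_\chi(0)$ is continuous. Since $\rho_{e_\omega\chi}(0)=\rho_\chi(\omega)$, Lemma~\ref{lem:average} shows that $\rho-\rho_\iota$ is negligible. Therefore
\begin{equation}\label{eq:mean}
 \frac1L\int_a^{a+L}\rho(\omega)\dx\omega\to\tau\qquad\text{as }L\to\infty,\text{ uniformly in }a .
\end{equation}

If $\bbT$ extends to a group, then \eqref{eq:phase} expresses $\rho$ as a sum of Poisson kernels of mass $2\pi$, one for each eigenvalue. Their widths are bounded and bounded away from zero. As $\rho$ is bounded, $\sup_an_A(a,a+1)<\infty$. Summing the tails of the kernels gives
\[
 \int_a^{a+L}\rho(\omega)\dx\omega=2\pi\,n_A(a,a+L)+O(\log L)
\]
uniformly in $a$. This proves (c).

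\emph{Step 5: counting states of low frequency.}
Let $\Pi_x$ be the Fourier projection onto the frequencies in $[-x,x]$, and put $W_x=P\Pi_xP$. By \eqref{eq:mean},
\[
 \tr W_x=\frac1{2\pi}\int_{-x}^x\rho(\omega)\dx\omega=\frac{\tau x}\pi+o(x).
\]
In the frequency variables, $P$ has the kernel $\kappa(i\omega,i\omega')/(2\pi)$. By \eqref{eq:model}, this kernel is $O(\min\{1,\abs{\omega-\omega'}^{-1}\})$. Hence
\[
 \tr(W_x-W_x^2)=\norm{(\id-\Pi_x)P\Pi_x}_{\mathrm{HS}}^2=O(\log x).
\]
Since $0\le W_x\le\id$, we conclude that, for each $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:count}
 \#\{\text{eigenvalues of }W_x\text{ in }[\varepsilon,1]\}=\frac{\tau x}\pi+o(x).
\end{equation}
The same argument applies to the model space $L^2((0,t);Y)$, for which $\rho=pt$. It gives \eqref{eq:count} for $\one_{(0,t)}\Pi_x\one_{(0,t)}$, with $pt$ in place of $\tau$.

\emph{Step 6: proof of (a).}
Suppose that $\norm{\one_{(0,t)}f}\ge2\delta\norm f$ on $V$, for some $\delta>0$. By \eqref{eq:count}, there is a subspace of $V$ of dimension $\tau x/\pi+o(x)$ on which $\norm{f-\Pi_xf}\le\delta\norm f$. On this subspace, $\norm{\one_{(0,t)}\Pi_xf}\ge\delta\norm f$. So $\one_{(0,t)}\Pi_x\one_{(0,t)}$ has at least $\tau x/\pi+o(x)$ eigenvalues in $[\delta^2,1]$. Hence $\tau\le pt$.

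\emph{Step 7: proof of (b).}
The operator $\Psi_{t_0}A^{-1}$ maps $X$ boundedly into $H^1((0,t_0);Y)$, and $\Psi_{t_0}$ has a bounded left inverse. This gives the upper bound.

For the lower bound we may assume, by similarity, that $A$ generates the left shift on $V$. For $f\in V$ and $x>0$,
\[
 \re\langle(x-A)^{-1}f,f\rangle=\frac1{2\pi}\int_\bbR\frac{x}{x^2+\omega^2}\norm{\hat f(i\omega)}^2\dx\omega\ge\frac{\norm{\Pi_xf}^2}{2x}.
\]
Since $\norm{A(x-A)^{-1}}\le2$, we also have $\norm{(x-A)^{-1}f}\le2\norm{A^{-1}f}$. By \eqref{eq:count} with $\varepsilon=\frac12$, the estimate $\norm{A^{-1}f}\ge\norm f/(8x)$ holds on a subspace of dimension $\tau x/\pi+o(x)$. This yields $a_n(A^{-1})\ge c_1/n$.
\end{proof}

Part (d) also excludes some generators that do satisfy the Weyl law.

\begin{example}[The Weyl law is not sufficient]
Let $A$ have the eigenvalues $-1+i(n+\gamma\sgn n)+o(1)$, $n\in\bbZ$, where $\gamma\in\bbR$ and $2\gamma\notin\bbZ$. Up to scaling, the zeros of the Bessel function $J_0$ follow this pattern of frequencies, with $\gamma=-\frac14$.

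Suppose that an exactly minimal node with generator $A$ were BIBO stable. An almost periodic function vanishes if its modulus has mean zero on a half-line. So the almost periodic function in Theorem~\ref{thm:weyl}(d) would equal $\sum_nf(-1+i(n\pm\gamma-\omega))$ for both choices of sign and for every $f$. This contradicts $\bbZ+\gamma\ne\bbZ-\gamma$.
\end{example}

\section{Limitations}\label{sec:examples}

The examples below are built from diagonal nodes. Let $N\subseteq\bbZ$, $X=\ell^2(N)$ and $U=Y=\bbC$. Let $A$ be diagonal with eigenvalues $\lambda_n=-\alpha+i\omega_n$, where $\alpha>0$ and $\sup_n\abs{\omega_n-n}<\frac14$. For bounded sequences $(b_n)$ and $(c_n)$, set $Bv=(b_nv)$ and $Cx=\sum c_nx_n$. The semigroup is exponentially stable and extends to a group.

By Kadec's theorem \cite{Young}, $(e^{\lambda_nt})$ is a Riesz sequence in $L^2(0,2\pi)$. So $B$ and $C$ are $L^2$-admissible. In time $2\pi$, the node is exactly controllable if $\inf\abs{b_n}>0$, exactly observable if $\inf\abs{c_n}>0$, and approximately observable if no $c_n$ vanishes.

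On $(0,\infty)$, the impulse response is the distribution $\sum b_nc_ne^{\lambda_nt}$. Suppose that this is a measure $g$ for which $e^{-\beta\,\cdot}g$ is finite for some $\beta$. Then $\mathbf G-\hat g$ is a polynomial. It is constant, because $\mathbf G'(x)=-\sum b_nc_n(x-\lambda_n)^{-2}\to0$ as $x\to\infty$. We choose the free constant in $\mathbf G$ so that $h=g$.

Let $(s_n)_{n\in\bbZ}$ be the Fourier coefficients of the Riesz product $\prod_{j\ge1}(1+\cos4^jt)$. Thus $s_n=2^{-l}$ if $n$ is a sum of $l\geq0$ terms $\pm4^j$ with distinct $j$, and $s_n=0$ otherwise. For $k\ge0$, with $0^0=1$, the convolution power
\[
 \sigma_k=\sum_{n\in\bbZ}s_n^ke^{int}
\]
is a positive $2\pi$-periodic measure of mass $2\pi$ per period. The functions $e^{i4^jt}-2^{-k}$, $j\ge1$, are bounded, and they are orthogonal with respect to $\sigma_k$ over a period. So the averages of $e^{i4^jt}$ over $j\le J^2$ tend to $2^{-k}$ almost everywhere for $\sigma_k$, as $J\to\infty$. Hence the measures $\sigma_k$ are mutually singular.

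\begin{example}[Theorem~\ref{thm:exp}(b) fails with a singular continuous part]\label{ex:wp}
Take $N=\bbZ$, $\omega_n=n+s_n/5$ and $b_n=c_n=1$. The node is exactly minimal. Expanding $e^{its_n/5}$ in its power series and using mutual singularity, we find on $(0,\infty)$ that
\[
 h=e^{-\alpha t}\sum_{k\ge0}\frac{(it/5)^k}{k!}\sigma_k,\qquad \abs h=e^{-\alpha t}\sum_{k\ge0}\frac{(t/5)^k}{k!}\sigma_k .
\]
So $\abs h((2\pi j,2\pi(j+1)])$ is comparable to $e^{2\pi j(1/5-\alpha)}$. For every $\alpha>0$, the node is exponentially stable and satisfies the BIBO estimate on every finite horizon. It is BIBO stable if and only if $\alpha>\frac15$.
\end{example}

\begin{example}[Theorem~\ref{thm:neutral} fails with a singular continuous part]\label{ex:holes}
Take $N=\bbZ\setminus\{\pm4^j:j\ge1\}$, $\lambda_n=-1+in$, $b_n=1-2s_n$ and $c_n=1$. Then $\abs{b_n}\ge\frac12$ on $N$, so the node is exactly minimal. Since $1-2s_n=0$ outside $N$, we have $h=e^{-t}(\sigma_0-2\sigma_1)$ on $(0,\infty)$. Hence the node is BIBO stable. However,
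\[
 n_A(0,L)=L-\log_4L+O(1)\qquad(L\to\infty).
\]
So the remainder in Theorem~\ref{thm:weyl}(c) need not be bounded.
\end{example}

\begin{example}[Approximate observability does not suffice]\label{ex:approx}
Let $h$ be as in Example~\ref{ex:wp}, with $\alpha=\frac1{10}$. For $f\in L^1(0,1)$, replace the output coefficients by $c_n=\int_0^1f(r)e^{\lambda_nr}\dx r$. The new impulse response is
\[
 h_f(t)=\int f(r-t)\dx h(r)\qquad(t>0),
\]
and it is integrable on every bounded interval.

An approximate identity at $0$ shows that the map $f\mapsto h_f$ from $L^1(0,1)$ to $L^1(0,T)$ has norm at least $\abs h((0,T))$. This is unbounded in $T$. By the uniform boundedness principle, $h_f\notin L^1(\bbR_+)$ for a residual set of $f$. The condition that no $c_n$ vanishes also defines a residual set. For $f$ in both sets, the node is exponentially stable, exactly controllable and approximately observable. Its impulse response is locally integrable, but it is not BIBO stable.
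\end{example}

\begin{example}[Infinite-dimensional output spaces]\label{ex:infinite}
Add the state as a second output in Example~\ref{ex:approx}, so that $Y=\bbC\oplus X$. The node becomes exactly observable. By admissibility of $B$, it satisfies the BIBO estimate on every finite horizon, and every scalarisation of its impulse response is locally integrable. It is still not BIBO stable. So Theorem~\ref{thm:exp}(b) does not extend to Hilbert output spaces.

Next take $N=\{n^2:n\ge1\}$, $\lambda_n=-1+in$ and $b_n=1$, with $Y=X$ and output $y=x$. The node is exactly controllable, and it is exactly observable in every time. It is BIBO stable, because $B$ is $L^2$-admissible and $\bbT$ is exponentially stable. Yet $a_n(A^{-1})$ has order $n^{-2}$. So Theorem~\ref{thm:weyl} does not extend either.
\end{example}

\begin{remark}
Our theorems allow infinitely many inputs but only finitely many outputs. This matches the different roles of input and output scalarisation found in \cite[Sections~4 and~5]{AW}. If $\bbT$ extends to a group, then $L^2$-null-controllability and $L^2$-final observability coincide with the exact notions, so the theorems apply under those hypotheses as well. For general semigroups we make no claim under these weaker hypotheses.
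\end{remark}

\end{document}
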